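# The Capacity of Single-Server Private Information Retrieval with LRU, FIFO and Other Popularity-Ranked Caches Under Independent Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-server Private Information Retrieval (PIR) when the side information is a cache that favors popular messages. The $K$ messages are indexed from most to least popular. The set $\mathbf S$ of cached indices has a known distribution, but the server does not see its realization. The user makes one request, independent of $\mathbf S$, and must hide it whether or not it hits the cache. For a class of cache distributions that we call *ranked*, we prove that the minimum expected download is exactly $K-\mathbb E[\max\mathbf S]$ messages. The class contains the steady states of LRU, FIFO, RANDOM, CLIMB, window-based LFU and TTL caches under independent Poisson requests, for every dataset size, cache size and popularity profile. The optimal scheme downloads sums of disjoint sets of messages and works over any field. If the demand is instead conditioned to miss the cache, the formula is accurate to within the mean cache size, and to within two messages for FIFO, RANDOM and TTL. As an application, under Zipf popularity with exponent $\alpha>1$, an LRU cache of size $M\le K/2$ requires a download of order $\min\{K,(K/M)^\alpha\}$, whereas a uniformly random cache requires $(K-M)/(M+1)$.

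## I. Introduction

Private Information Retrieval (PIR) lets a user fetch one of $K$ messages without disclosing which one. With a single server, information-theoretic privacy forces the user to download everything [1]. Replicating the data removes this obstacle [2], and so does side information. Kadhe et al. [3] showed that a user who secretly holds $M$ uniformly chosen messages, other than the demand, needs exactly $\lceil K/(M+1)\rceil$ downloads.

Real access patterns are far from uniform [4]. Vithana et al. [5] treated unequal popularities without side information. The work closest to ours is that of Gomez-Leos and Heidarzadeh [6], who brought popularity into PIR with side information. They observed that the Partition-and-Code scheme of [3] then ceases to be private. When $M+1$ divides $K$ and is smaller than $\sqrt K$, they restored privacy by randomizing between that scheme and an MDS code. Their converse does not depend on the popularities, and their bounds do not meet in general.

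In [6], popularity affects the demand, while the side information remains uniform. In practice, side information sits in a cache, and a cache is filled by past requests. Its content is therefore strongly biased toward popular messages, and the server can be expected to know this bias. Work on cache-aided PIR has treated caches known to the servers [7], caches holding the same random fraction of every message [8], and caches whose identities must also stay private [9]. We are not aware of a capacity result for a cache run by a standard replacement policy under non-uniform popularity.

We determine this capacity for a class of cache distributions, called ranked, that covers the classical policies under independent requests. As in [7]–[9], the demand is independent of the cache. The answer has the same form throughout the class:

> The optimal download is the expected number of messages ranked below the least popular cached message.

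We also bound the optimal download, to within an additive term, when the demand never lies in the cache, as in [3] and [6].

The converse is the acyclic-subgraph bound of index coding [10], which was first applied to this problem in [3]. Averaging that bound along a fixed order is familiar from coded caching [11]. Our main contribution is a scheme that meets it with no loss. We decompose the cache distribution into random rook placements on Ferrers boards, which are counted in the classical way [12]. We then build the query one index at a time, in the spirit of Baranyai's theorem [13]. Sums of different lengths must share a query, which creates divisibility obstructions. The key step is a mean-preserving exchange that removes them.

## II. Problem Setup

Write $[j]=\{1,\dots,j\}$ and $[i:j]=\{i,\dots,j\}$, with $[0]=\emptyset$ and $\max\emptyset=0$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ as $S+i$ and $S-i$.

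A server stores independent messages $\mathbf X_1,\dots,\mathbf X_K$, each uniform on $\mathbb F_q^n$ and of entropy $B=n\log_2q$. Their popularities are $\lambda_1\ge\dots\ge\lambda_K>0$. The user holds $\mathbf X_{\mathbf S}$ for a random $\mathbf S\subseteq[K]$ and wants $\mathbf X_{\mathbf W}$. Both parties know the joint distribution of $(\mathbf W,\mathbf S)$.

The user sends a discrete query $\mathbf Q$, which is a randomized function of $(\mathbf W,\mathbf S)$. The triple $(\mathbf W,\mathbf S,\mathbf Q)$ is independent of the messages. The answer $\mathbf A$ is a function of $\mathbf Q$ and the messages. A protocol must satisfy two conditions.

1. *Decodability:* $\mathbf X_{\mathbf W}$ is a function of $(\mathbf A,\mathbf Q,\mathbf W,\mathbf S,\mathbf X_{\mathbf S})$.
2. *Privacy:* $\mathbf Q$ is independent of $\mathbf W$.

As in [6], there is one retrieval, and only its demand is protected. The *download* is $H(\mathbf A\mid\mathbf Q)/B$, and the *capacity* is the reciprocal of the infimum download. Using $H(\mathbf A\mid\mathbf W,\mathbf S)$, as [6] does, gives the same results as $n\to\infty$, because our queries do not depend on $n$.

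Let $\mu$ be a distribution on the subsets of $[K]$. We consider two models.

* **Independent demand.** Here $\mathbf S\sim\mu$, and $\mathbf W$ is independent of $\mathbf S$ with $\mathbb P(\mathbf W=i)\propto\lambda_i$. The infimum download is $D(\mu)$.
* **Miss-only demand.** The same pair is conditioned on $\mathbf W\notin\mathbf S$. We assume $\mu(i\in\mathbf S)<1$ for all $i$. Given $\mathbf W=i$, the cache has distribution $\mu_i:=\mu(\,\cdot\mid i\notin\mathbf S)$. The infimum download is $D_{\rm miss}(\mu)$.

Put $\lambda_{\bar S}=\sum_{j\notin S}\lambda_j$. The setting of [6] is the miss-only model with $\mu(S)\propto1/\lambda_{\bar S}$ on $M$-subsets.

**Definition 1.** For non-increasing functions $w_1,\dots,w_M:[K]\to[0,\infty)$, let
$$\operatorname{per}_w(S)=\sum_{(u_1,\dots,u_M)}\ \prod_{t=1}^M w_t(u_t),$$
where the sum is over the orderings of $S$ if $|S|=M$, and is zero otherwise. A distribution is *ranked* if it is a non-negative sum or integral of such functions. The value of $M$ may vary between terms.

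**Lemma 1.** *Suppose the messages are requested by independent Poisson processes with rates $\lambda_1,\dots,\lambda_K$. Let $1\le M<K$ and $\tau>0$. The steady-state content of each of the following caches is ranked:*

1. *FIFO, RANDOM and CLIMB caches of size $M$;*
2. *the TTL cache, which holds every message requested in the last $\tau$ time units;*
3. *the LRU cache of size $M$;*
4. *the LFU cache holding the $M$ messages most often requested in the last $\tau$ time units, with uniform tie-breaking.*

*Moreover, if $\mu$ is ranked and $\mathbf S\ne[K]$ almost surely, then the distribution proportional to $\mu(S)/\lambda_{\bar S}$ is ranked.*

The uniform distribution on $M$-subsets is ranked, so the distribution arising in [6] is ranked too.

## III. A Motivating Example

Let $K=3$ and $(\lambda_1,\lambda_2,\lambda_3)=(\frac12,\frac13,\frac16)$. The cache holds the last requested message, so $\mathbf S=\{j\}$ with probability $\lambda_j$. The next demand is independent of $\mathbf S$.

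The user cannot simply stay silent on hits and query on misses. Given $\mathbf W=i$, silence would have probability $\lambda_i$, which depends on $i$. The MDS scheme of [3] is private, but it downloads two messages.

Consider the following table. Its last three columns give the cache with which each demand uses each query.

| Query | Probability | $\mathbf W=1$ | $\mathbf W=2$ | $\mathbf W=3$ |
|---|---|---|---|---|
| $X_1+X_2,\ X_3$ | $1/3$ | $\{2\}$ | $\{1\}$ | $\{1\}$ |
| $X_1+X_3$ | $1/6$ | $\{3\}$ | hit | $\{1\}$ |
| $X_2+X_3$ | $1/6$ | hit | $\{3\}$ | $\{2\}$ |
| $X_2,\ X_3$ | $1/6$ | hit | $\{1\}$ | $\{2\}$ |
| nothing | $1/6$ | hit | hit | hit |

Each of these columns reproduces the distribution of $\mathbf S$. The user samples a row conditionally on its entry in column $\mathbf W$ matching the actual cache. For instance, a user with $\mathbf W=3$ and $\mathbf S=\{1\}$ picks the first row with probability $2/3$ and the second with probability $1/3$. For every demand, the query then has the listed distribution, so the protocol is private. Each demand is decodable by inspection.

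The expected download is $4/3=3-\mathbb E[\max\mathbf S]$. To see that this is optimal, reveal the messages in the order $X_1,X_2,X_3$. In any private protocol, the answer must determine $X_2$ from $X_1$ with probability at least $1/2$. It must determine $X_3$ from $(X_1,X_2)$ with probability at least $5/6$. These contributions add up to $4/3$.

In general, sums of many lengths must be packed into rows without overlap, while all $K$ columns keep the right distribution.

## IV. Main Results

Define
$$L(\mu)=K-\mathbb E_\mu[\max\mathbf S]=\sum_{j=1}^K\mu(\mathbf S\subseteq[j-1]).$$

**Theorem 1.** *For every $K$ and every ranked distribution $\mu$, the optimal download under independent demand is*
$$D(\mu)=L(\mu).$$
*It is attained, for every $q$ and $n$, by a protocol whose answers are sums of disjoint sets of messages.*

The converse holds for every cache distribution. The ranked structure is used only for achievability.

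**Theorem 2.** *Let $\mu$ be ranked, with $\mu(i\in\mathbf S)<1$ for all $i$. Then*
$$L(\mu)\le D_{\rm miss}(\mu)\le L(\mu)+\mathbb E_\mu|\mathbf S|.$$
*For the FIFO, RANDOM and TTL caches of Lemma 1, also $D_{\rm miss}(\mu)\le L(\mu)+2$.*

**Remark 1.** Let $e_M$ be the $M$th elementary symmetric polynomial. Theorem 1 gives
$$D_{\rm FIFO}=D_{\rm RANDOM}=\sum_{j=M}^{K-1}\frac{e_M(\lambda_1,\dots,\lambda_j)}{e_M(\lambda_1,\dots,\lambda_K)},\qquad D_{\rm TTL}=\sum_{j=1}^Ke^{-\tau(\lambda_j+\dots+\lambda_K)}.$$

**Remark 2.** Under independent demand, the best cache ignores popularity. The converse holds for every $\mu$ and every labeling of the messages. Averaging over labelings and applying Jensen's inequality shows that, whenever $\mathbb E|\mathbf S|\le M$,
$$D(\mu)\ge\mathbb E\,\frac{K-|\mathbf S|}{|\mathbf S|+1}\ge\frac{K-M}{M+1}.$$
By Theorem 1, a uniformly random $M$-subset attains this value.

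**Remark 3.** The constant $2$ in Theorem 2 cannot be lowered. For FIFO with equal popularities and $K\equiv1\pmod{M+1}$, the result of [3] gives $D_{\rm miss}-L=2M/(M+1)$. We do not determine $D_{\rm miss}$ exactly.

## V. Proof of Theorem 1

The lemmas are proved in the Appendix.

### A. Converse Proof

Consider any protocol in either model. For a query $Q$, let $I(Q)$ be the set of indices $i$ such that $(\mathbf W,\mathbf S,\mathbf Q)=(i,S,Q)$ has positive probability for some $S\subseteq[i-1]$. If $i\in I(Q)$, decodability makes $\mathbf X_i$ a function of $\mathbf X_{[i-1]}$ and the answer to $Q$. Hence
$$H(\mathbf A\mid\mathbf Q=Q)=\sum_{i=1}^KI(\mathbf A;\mathbf X_i\mid\mathbf X_{[i-1]},\mathbf Q=Q)\ge B\,|I(Q)|.$$
By privacy, $\mathbb P(i\in I(\mathbf Q))=\mathbb P(i\in I(\mathbf Q)\mid\mathbf W=i)$. This is at least $\mathbb P(\mathbf S\subseteq[i-1]\mid\mathbf W=i)$. Therefore
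$$\frac{H(\mathbf A\mid\mathbf Q)}B\ge\sum_{i=1}^K\mathbb P(\mathbf S\subseteq[i-1]\mid\mathbf W=i).\tag{1}$$
Under independent demand, the right side is $L(\mu)$.

### B. Achievability Scheme

A *packing for $\mu$* is a random family of disjoint nonempty *parts* $P_b\subseteq[K]$, each with a *witness set* $T_b\supseteq P_b$, such that
$$\mathbb P(\exists b:\ i\in P_b,\ T_b-i=S)=\mu(S)\qquad\text{for all } S \text{ and all } i\notin S.\tag{2}$$
Witness sets may overlap. We construct a packing with $L(\mu)$ parts on average, and turn it into a protocol in Section V-C.

**Reduction to boards.** A *board* is a sequence $\kappa_1\ge\dots\ge\kappa_M$ in $[K]$ that admits a *placement*, meaning a tuple $(u_1,\dots,u_M)$ of distinct indices with $u_t\le\kappa_t$. The *board distribution* is that of $\{u_1,\dots,u_M\}$ for a uniformly random placement.

A non-increasing, non-negative function on $[K]$ is a non-negative combination of the indicators of the sets $[\kappa]$. Expanding each $w_t$ in Definition 1 shows that every ranked distribution is a mixture of board distributions. Both (2) and $L(\mu)$ are linear in $\mu$, so packings can be mixed. It therefore suffices to treat one board.

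Fix a board with distribution $\mu$. For $j\in[K]$, put
$$t_j=|\{t:\kappa_t\ge j\}|,\qquad J_j=j-M+t_j,\qquad m_j(S)=t_j-|S\cap[j+1:K]|.$$
Also put $t_{K+1}=0$, $\pi_j=\mu(\mathbf S\subseteq[j])$ and $h_j=\mathbb E\,m_j(\mathbf S)$.

**Lemma 2.** *We have $J_j\ge1$ for all $j$, and the following hold.*

*(a) On $M$-subsets, $\mu(S)$ is proportional to $\prod_{j\in S}m_j(S)$.*

*(b) Given any possible value of $\mathbf S\cap[j+1:K]$, the probability that $j\in\mathbf S$ is $m_j(\mathbf S)/J_j$.*

*(c) $\pi_{j-1}=\pi_j(j-M)/J_j$. Also $h_K=t_K$, and $h_{j-1}=h_j(1-1/J_j)+t_{j-1}-t_j$ for $j\ge2$.*

*(d) If $j>M$ and $t_j\ge1$, then $h_j\ge t_j\,\pi_j^{1/t_j}$.*

The construction visits $j=K,K-1,\dots,1$ and draws one token from an urn for each index. Some tokens are *seats* in parts that are already open. Others form *groups* of $t_j+1$ tokens, each of which can open a new part. The remaining tokens are *idle*.

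When $t_j$ increases, the groups must be rebuilt at a larger size. Rounding their number down would lose optimality. The next lemma lets us round up by borrowing seats from open parts, and repay those seats when we round down.

**Lemma 3 (Seat exchange).** *Let $t,N\ge1$ be integers. Let $s_1,\dots,s_c\in\{0,\dots,t-1\}$ satisfy $Y:=N+t-\sum_bs_b\ge0$. Define $\theta\in[0,1]$ by*
$$N\theta+t\,\theta^{1/t}=Y.\tag{3}$$
*There are random non-negative integers $g,s_1',\dots,s_c'$ such that, always,*
$$s_b'\le s_b+1,\qquad (t+1)g+\sum_bs_b'\le N+t,$$
*and such that $\mathbb E s_b'=s_b$ for all $b$ and $(t+1)\,\mathbb Eg=N\theta$.*

**Seat Exchange Scheme.** Start with no parts and with $K-M$ groups of one token each. Every part $b$ will have a *leader* $\ell_b$, its largest index. Let $s_b$ be its current number of seats. In round $j$, let
$$d_b=t_j-|T_b-\ell_b|.$$
For $j=K,\dots,1$, perform the following steps with fresh randomness.

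*Step 1 (regrouping).* Add $t_j-t_{j+1}$ idle tokens. If $t_j>t_{j+1}$ and $j>M$, also do the following.

* Apply Lemma 3 to the current seat counts, with $t=t_j$ and $N=j-M$.
* Reassign all tokens so that part $b$ has $s_b'$ seats, there are $g$ groups of size $t_j+1$, and the rest are idle.
* With probability $1-\pi_j/\mathbb E\theta$, make all group tokens idle. Here $\mathbb E\theta$ is averaged over all earlier rounds, so it is a constant.

*Step 2 (drawing).* Remove a uniformly random token.

* If it is a seat of part $b$, add $j$ to $P_b$ and to $T_b$.
* If it belongs to a group, open a part with leader $j$ and $P_b=T_b=\{j\}$. The other $t_j$ tokens of the group become its seats.
* If it is idle, $j$ joins no part.

*Step 3 (witnesses).* For each previously opened part $b$ that $j$ did not join, add $j$ to $T_b$ with probability $(d_b-s_b)/(J_j-s_b)$. The values of $d_b$ and $s_b$ are those just before the draw.

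**Lemma 4.** *The scheme is well defined. Just before the draw in round $j$:*

*(a) the urn has $J_j$ tokens, and every group has $t_j+1$ tokens;*

*(b) every part has $s_b\le d_b$, and $T_b-\ell_b$ is a possible value of $\mathbf S\cap[j+1:K]$;*

*(c) the expected numbers of group tokens and idle tokens are $(j-M)\pi_j$ and $h_j$.*

Two consequences will be used. By Lemmas 4(c) and 2(c),
$$\mathbb P(j\text{ is a leader})=(j-M)\pi_j/J_j=\pi_{j-1}.\tag{4}$$
Also, given the entire history before the draw, each open part $b$ satisfies
$$\mathbb P(j\text{ joins }P_b)=s_b/J_j,\qquad\mathbb P(j\text{ joins }T_b)=d_b/J_j.\tag{5}$$

### C. Proof of Decodability and Privacy

We first verify (2). Fix a nonempty set $T$ with largest element $\ell$. Let $E$ be the event that $\ell$ leads a part whose final witness set is $T$.

By (5) and Lemma 2(b), the witness set without its leader evolves exactly as $\mathbf S$ does given $\mathbf S\subseteq[\ell-1]$. Together with (4), this gives
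$$\mathbb P(E)=\mu(T-\ell).\tag{6}$$
This is (2) for $i>\max S$.

Now let $i\in T-\ell$. If $\mu(T-\ell)=0$, then $\mu(T-i)=0$, because replacing $\ell$ by $i$ in a placement gives a placement. So assume $\mu(T-\ell)>0$, and put $\delta_j=m_j(T-\ell)$.

For $j<\ell$, let $E_j$ be the event that $\ell$ leads a part whose witness set before round $j$ is $T\cap[j+1:K]$. On $E_j$, this part has $d_b=\delta_j$. Let $a_j$ be its expected number of seats just before that round's draw, given $E_j$.

Step 1 preserves the conditional mean of every seat count, so $a_{\ell-1}=t_\ell$. By (5), given $E_j$, whether $j$ joins $T_b$ is independent of $s_b$. If it does join, it uses a seat with probability $s_b/\delta_j$. Hence
$$a_{j-1}=\begin{cases}a_j(\delta_j-1)/\delta_j,&j\in T,\\ a_j,&j\notin T.\end{cases}$$
After round $i$, the transition probabilities of $T_b$ depend only on $T_b$. Conditioning on these later transitions therefore does not affect whether $i\in P_b$. We obtain
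$$\mathbb P(i\in P_b\mid E)=\frac{a_i}{\delta_i}=\frac{t_\ell}{\delta_i}\prod_{j\in T,\ i<j<\ell}\frac{\delta_j-1}{\delta_j}.\tag{7}$$

On the other hand, $m_j(T-i)$ equals $t_\ell$ for $j=\ell$, equals $\delta_j-1$ for $i<j<\ell$, and equals $\delta_j$ for $j<i$. By Lemma 2(a), the right side of (7) is $\mu(T-i)/\mu(T-\ell)$. Multiplying by (6) proves (2) for $i<\max S$.

**The protocol.** Mixing over boards gives a packing for any ranked $\mu$. Define $\mathbf S_i=T_b-i$ if $i\in P_b$, and $\mathbf S_i=\text{hit}$ if $i$ lies in no part. By (2),
$$\mathbb P(\mathbf S_i=S)=\mu(S)\quad(i\notin S),\qquad\mathbb P(\mathbf S_i=\text{hit})=\mu(i\in\mathbf S).$$
A user with demand $i$ and cache $S$ samples the packing conditionally on $\mathbf S_i=S$ if $i\notin S$, and on $\mathbf S_i=\text{hit}$ if $i\in S$. The query is the family $\mathcal P=\{P_b\}$. The server returns $\sum_{k\in P_b}X_k$ for each $b$.

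On a hit, the user already has $X_i$. On a miss, $i$ lies in a part with $P_b-i\subseteq S$, so the user recovers $X_i$ by subtraction. This proves decodability. For privacy, every $i$ and $Q$ satisfy
$$\mathbb P(\mathbf Q=Q\mid\mathbf W=i)=\sum_\sigma\mathbb P(\mathbf S_i=\sigma)\,\mathbb P(\mathcal P=Q\mid\mathbf S_i=\sigma)=\mathbb P(\mathcal P=Q).\tag{8}$$

### D. Proof of Achievable Rate

Each part costs one message and has exactly one leader. By (4), the expected number of parts for a board is $\sum_j\pi_{j-1}=L(\mu)$. By linearity, the same holds for every ranked distribution. This matches (1) and proves Theorem 1. ∎

## VI. Proof of Theorem 2

The lower bound follows from (1), since $\mu_i(\mathbf S\subseteq[i-1])\ge\mu(\mathbf S\subseteq[i-1])$.

For the upper bounds, it suffices to construct a random partition of $[K]$, together with sets $\mathbf S_i\sim\mu_i$, such that $\mathbf S_i$ contains the other members of the part of $i$. The user samples the partition given $\mathbf S_i=S$, and (8) again gives privacy.

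### A. Ranked Caches

Take the packing of Section V. Given that $i$ lies in a part, $\mathbf S_i$ has distribution $\mu_i$. If $i$ lies in no part, add the part $\{i\}$ and sample $\mathbf S_i$ afresh from $\mu_i$. This adds $\sum_i\mu(i\in\mathbf S)=\mathbb E|\mathbf S|$ parts on average.

### B. FIFO, RANDOM and TTL Caches

We use a simpler urn, in which the uncovered indices themselves have distribution $\mu$. First fix a board.

The urn starts with $K-M$ *ordinary* tokens, all in a *pool*. Round $j$ proceeds as follows.

1. Add $t_j-t_{j+1}$ *cache* tokens.
2. If the pool is nonempty and has at most $t_j$ tokens, they all leave it and form the *remainder bundle*.
3. Remove a uniformly random token from the urn and assign $j$ to it. If it was in the pool, it and $t_j$ other uniformly chosen pool tokens leave the pool and form a *bundle*.

Tokens that leave the pool stay in the urn until drawn. The parts are the index sets assigned to the bundles, together with the set $\mathbf C$ assigned to cache tokens. By Lemma 2(b), $\mathbf C$ has the board distribution.

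For each ordinary token $z$, we build a set $S^z$, initially empty. Just before the draw in round $j$, define:

* $d=t_j-|S^z|$;
* $\varepsilon=1$ if $z$ is still in the urn, and $\varepsilon=0$ otherwise;
* $s=t_j$ if $z$ is in the pool, and otherwise the number of other undrawn tokens in its bundle.

With probability $s/J_j$, the drawn token is, or now becomes, another member of the bundle of $z$. In that case add $j$ to $S^z$. If neither such a token nor $z$ is drawn, add $j$ with probability $(d-s)/(J_j-s-\varepsilon)$. These rules preserve $s\le d\le J_j-\varepsilon$, and $S^z$ stays empty while $z$ is in the pool.

Thus "$z$ is drawn" and "$j$ joins $S^z$" are disjoint events with conditional probabilities $\varepsilon/J_j$ and $d/J_j$. The same transition rule holds with $\mathbf C$ in place of $S^z$. Hence
$$\mathbb P(z\text{ receives }i,\ S^z=S)=\mathbb P(z\text{ receives }i,\ \mathbf C=S).$$
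Set $\mathbf S_i=S^z$ when $z$ receives $i$. Summing over $z$, and then mixing over boards, gives $\mathbf C\sim\mu$ and
$$\mathbb P(i\notin\mathbf C,\ \mathbf S_i=S)=\mu(S)\qquad(i\notin S).$$
In every bundle other than the remainder, the largest index $\ell$ has $\mathbf S_\ell\subseteq[\ell-1]$. The expected number of these bundles is therefore at most $L(\mu)$. The remainder and $\mathbf C$ add at most two parts.

It remains to choose $\mathbf S_i\supseteq\mathbf C-i$ when $i\in\mathbf C$, with conditional distribution $\mu_i$. For TTL, memberships are independent, so $\mathbf S_i=\mathbf C-i$ works.

For FIFO and RANDOM, take independent Bernoulli variables indexed by $[K]-i$, with odds $\lambda_k$. Conditioned on having sum $M-1$, they give the distribution of $\mathbf C-i$ given $i\in\mathbf C$. Conditioned on having sum $M$, they give $\mu_i$. Independent Bernoulli variables conditioned on their sum are stochastically increasing in that sum [14], [15]. By Strassen's theorem [16], the two sets can be coupled by inclusion. Sampling $\mathbf S_i$ from this coupling completes the proof. ∎

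## VII. Evaluation Under Zipf Profiles

We now compare popularity-driven caches with the uniform cache of Remark 2.

**Corollary 1.** *Let $\lambda_j=j^{-\alpha}$ for a fixed $\alpha\ge0$, and consider the caches of Lemma 1.*

*(a) For LRU, FIFO and RANDOM with fixed $M$, both $D/K$ and $D_{\rm miss}/K$ converge, as $K\to\infty$, to*
$$\frac1{1+M\max\{1-\alpha,0\}}.$$

*(b) For LRU with $\alpha>1$ and $1\le M\le K/2$, we have $D=\Theta(\min\{K,(K/M)^\alpha\})$. The implied constants depend only on $\alpha$.*

So, to first order, a fixed cache of size $M$ is worth $(1-\alpha)M$ uniformly chosen messages when $\alpha<1$, and is worth nothing when $\alpha\ge1$.

*Proof.* (a) By Theorems 1 and 2, it suffices to study $L/K$. Consider independent samples with probabilities proportional to $\lambda$. The LRU content is distributed as the first $M$ distinct samples. The FIFO and RANDOM contents are distributed as $M$ samples conditioned to be distinct.

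If $\alpha<1$, then $M$ samples are distinct with probability $1-o(1)$. So $\mu(\max\mathbf S\le xK)\to x^{(1-\alpha)M}$, and integrating over $x\in[0,1]$ gives the limit.

Now let $\alpha\ge1$. Both distributions satisfy
$$\mu(j\in\mathbf S)\le\frac{M\lambda_j}{\sum_{i\ge M}\lambda_i}.$$
For LRU, this is a union bound over the $M$ distinct samples. For FIFO and RANDOM, it follows from $\mu(j\in\mathbf S)\le\lambda_je_{M-1}/e_M$ and $Me_M\ge e_{M-1}\sum_{i\ge M}\lambda_i$. Summing over $j>xK$ shows that $\mu(\max\mathbf S>xK)\to0$ for each $x>0$. Hence $L/K\to1$.

(b) Let $Z_i$ be independent exponential variables with rates $i^{-\alpha}$, so that $\mathbf S$ indexes the $M$ smallest. For $j\ge M$, let $\tau_j$ be the $M$th smallest of $Z_1,\dots,Z_j$. Then
$$\mu(\mathbf S\subseteq[j])=\mathbb E\exp\Big(-\tau_j\sum_{i=j+1}^Ki^{-\alpha}\Big).$$
Below, $C$ denotes constants depending only on $\alpha$. We may assume $K\ge4$.

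For $j\ge3K/4$, we have $\mathbb E\tau_j\le M/\sum_{i=M}^ji^{-\alpha}\le CM^\alpha$. Jensen's inequality gives
$$L\ge\sum_{1\le k\le K/4}\exp\big(-Ck(M/K)^\alpha\big),$$
which proves the lower bound.

For the upper bound, $\tau_j\ge\tau_K$ gives
$$L\le\sum_{k\ge1}\mathbb E\exp(-kK^{-\alpha}\tau_K)\le K^\alpha\,\mathbb E[1/\tau_K].$$
A union bound over $M$-subsets gives
$$\mathbb P(\tau_K\le y)\le\frac1{M!}\Big(\sum_i\min\{1,yi^{-\alpha}\}\Big)^M\le\big(Cy^{1/\alpha}/M\big)^M.$$
For $M\ge2\alpha$, integrating this tail yields $\mathbb E[1/\tau_K]\le CM^{-\alpha}$. Finally, $L\le K$ always, and this bound alone suffices when $M<2\alpha$. ∎

## Appendix

### A. Proof of Lemma 1

The steady state of FIFO and RANDOM is proportional to $\prod_{j\in S}\lambda_j$ [17], [18]. Under CLIMB, the ordered content $(u_1,\dots,u_M)$ has probability proportional to $\prod_t\lambda_{u_t}^{M-t+1}$; see [19]. Both have the form required by Definition 1. The TTL distribution is proportional to $\prod_{j\in S}(e^{\lambda_j\tau}-1)$, which has that form for each size of $S$.

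LRU and LFU keep the $M$ indices with the smallest values of independent scores $Z_j$. The scores have densities supported on a common interval. Let $G_j(z)=\mathbb P(Z_j>z)$, and let $\eta_j=-G_j'/G_j$ be the hazard rate. Conditioning on the largest retained score gives
$$\mu(S)=\int\Big(\prod_{j=1}^KG_j(z)\Big)\sum_{u\in S}\eta_u(z)\prod_{j\in S-u}\Big(\frac1{G_j(z)}-1\Big)\,dz.$$
Suppose $\eta_j(z)$ is non-increasing in $j$ for each $z$. Then so is $1/G_j(z)-1=\exp(\int^z\eta_j)-1$. The integrand is then a non-negative multiple of $\operatorname{per}_w(S)$, with $w_1(j)=\eta_j(z)$ and $w_t(j)=1/G_j(z)-1$ for $t\ge2$.

It remains to check the hazard rates. For LRU, $Z_j$ is the time since the last request for $j$, and $\eta_j=\lambda_j$. For LFU, take $Z_j=-(N_j+V_j)$, where $N_j$ is Poisson with mean $\lambda_j\tau$ and $V_j$ is uniform on $(0,1)$. At $z=-(k+v)$, with $k$ a non-negative integer and $0<v<1$,
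$$\eta_j(z)=\Big(v+\sum_{l=0}^{k-1}\frac{k!}{l!}(\lambda_j\tau)^{l-k}\Big)^{-1}.$$
This is non-decreasing in $\lambda_j$, as required.

For the last claim, write
$$\frac1{\lambda_{\bar S}}=\int_0^\infty e^{-z(\lambda_1+\dots+\lambda_K)}\prod_{j\in S}e^{z\lambda_j}\,dz,$$
and note that $w_t(j)e^{z\lambda_j}$ is non-increasing in $j$. ∎

### B. Proof of Lemma 2

The $M-t_j$ coordinates with $\kappa_t<j$ take distinct values in $[j-1]$. Hence $M-t_j\le j-1$, that is, $J_j\ge1$.

(a) Assign the elements of $S$ to coordinates in decreasing order. Element $j$ can use any of the first $t_j$ coordinates not yet taken. All larger elements occupy coordinates among these, so $m_j(S)$ choices remain. If the procedure gets stuck, a factor of the product is zero.

(b) Fix the coordinates with values above $j$, together with those values. Also fix the values of the $M-t_j$ coordinates with $\kappa_t<j$. The remaining $m_j(\mathbf S)$ coordinates form a uniform injection into the $J_j$ unused indices of $[j]$, and $j$ is one of those indices.

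(c) These identities follow from (b), using $1-t_j/J_j=(j-M)/J_j$.

(d) For $t\le t_j$, put $y_t=\prod_{k=j+1}^{\kappa_t}(1-1/J_k)$. Solving the recursion in (c) gives $h_j=\sum_{t\le t_j}y_t$. By Bernoulli's inequality,
$$\prod_{t\le t_j}y_t=\prod_{k>j}(1-1/J_k)^{t_k}\ge\prod_{k>j}(1-t_k/J_k)=\pi_j.$$
Here the factors $1-t_k/J_k$ are positive because $k>M$. The inequality of arithmetic and geometric means finishes the proof. ∎

### C. Proof of Lemma 3

If $\theta=0$, take $g=0$ and $s_b'=s_b$. Otherwise put
$$r=t+1,\qquad s=\sum_bs_b,\qquad f=t(1-\theta^{1/t})\in[0,t).$$
By (3), $s=N(1-\theta)+f$. Also,
$$f\le\ln(1/\theta)\le(1-\theta)/\theta.\tag{9}$$

Write $N\theta=rg_0+a$, with $g_0$ a non-negative integer and $0<a\le r$. Toss a coin with heads probability $a/r$. Set $g=g_0+1$ on heads and $g=g_0$ on tails. Then $r\,\mathbb Eg=N\theta$.

The shortage of tokens on heads is the integer
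$$\beta=r(g_0+1)-Y=f+1-a.$$
If $\beta\le0$, take $s_b'=s_b$. So assume $\beta\ge1$. Then $0<a\le f\le s$. Since $\beta<f+1\le s+1$, we also have $\beta\le s$. Using $a\le N\theta$, $a\le f$ and (9), we get the key estimate
$$a(f+1)\le N\theta f+f\le N(1-\theta)+f=s.\tag{10}$$

On heads, delete $\beta$ of the $s$ seats uniformly at random. Then $rg+\sum_bs_b'=N+t$, and part $b$ loses $\beta s_b/s$ seats on average.

On tails, give part $b$ one extra seat with probability
$$p_b=\frac{a\beta s_b}{(r-a)s}.$$
Since $f+1\le r$, we have $\beta/(r-a)\le(f+1)/r\le1$. Together with (10), this gives
$$p_b\le\frac{s_b}r\le1,\qquad\sum_bp_b\le a\le Y-rg_0.$$
Choose the recipients by systematic sampling [20]. That is, lay half-open intervals of lengths $p_b$ end to end, and select those containing a point of $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Part $b$ is selected with probability $p_b$. At most $\lceil\sum_bp_b\rceil\le Y-rg_0$ parts are selected, so the bound on the total holds on tails too.

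Finally,
$$\mathbb Es_b'-s_b=-\frac ar\cdot\frac{\beta s_b}s+\frac{r-a}r\,p_b=0.\qquad∎$$

### D. Proof of Lemma 4

We use downward induction on $j$. In round $K$, all three statements hold once the $t_K$ idle tokens are added, except that the groups may have the wrong size.

*Regrouping.* Suppose round $j$ is in this state and that $t_j>t_{j+1}$. If $j\le M$, then $(j-M)\pi_j=0$, so there are no groups and nothing needs to change.

Otherwise put $t=t_j$ and $N=j-M$. Every $d_b$ has just increased, so $s_b+1\le d_b\le t$. Thus Lemma 3 applies, and its output satisfies $s_b'\le d_b$.

The function $\psi(x)=Nx+tx^{1/t}$ is concave and strictly increasing. By (c) and Lemma 2(d), the number $Y$ of tokens that are not seats satisfies
$$\psi(\mathbb E\theta)\ge\mathbb E\psi(\theta)=\mathbb EY=N\pi_j+h_j\ge\psi(\pi_j).$$
Hence $\mathbb E\theta\ge\pi_j>0$, and the probability in Step 1 is valid. After that step, the expected number of group tokens is $N\pi_j$. The expected number of seats is unchanged, so the expected number of idle tokens is still $h_j$. All three statements now hold.

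*Drawing.* By (b) and Lemma 2(b), $s_b\le d_b\le J_j$, so the probabilities in Step 3 are valid. Drawing a seat lowers both $s_b$ and $d_b$ by one. Step 3 lowers $d_b$ only when $d_b>s_b$. By (5), each witness set makes only transitions that have positive probability under $\mu$. A new part has $s_b=d_b=t_j$, and by (4) it is opened only if $\pi_{j-1}>0$. So (b) is preserved.

Each group survives the draw with probability $1-(t_j+1)/J_j=(j-1-M)/J_j$. The expected number of group tokens becomes
$$(j-M)\pi_j\cdot\frac{j-1-M}{J_j}=(j-1-M)\pi_{j-1}.$$
Each idle token survives with probability $1-1/J_j$. After the next round adds its idle tokens, their expected number is $h_{j-1}$ by Lemma 2(c). The urn then holds $J_j-1+t_{j-1}-t_j=J_{j-1}$ tokens. The groups have the right size unless $t_{j-1}>t_j$, which is the case handled by regrouping. ∎
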